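# Global Exclusion of Subharmonic Oscillations in Buck Converters with RC-Type Loop Gains of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The F-transform of a loop gain predicts where a buck converter loses local stability by period doubling. A large-signal counterpart, also additive over partial fractions, is derived for latched trailing-edge modulation in continuous conduction. Three results follow for loop gains $T(s)$ of any order such that $sT(s)$ is an RC impedance. First, suppose the filter poles are at or above half the switching frequency, apart from slower terms whose total weight obeys an explicit bound. Then the period-doubling condition, imposed at all duty cycles, is necessary and sufficient for global stability at all duty cycles. Second, with a single integrator and any pole locations, an integrator gain of at most $\omega_s/\pi$ guarantees global stability, and this constant is sharp. Third, for any pole locations, a crossover frequency of at most $\omega_s/10$ with a phase margin of at least $45^\circ$ guarantees global stability. The first result extends to a type-III design with its actual LC filter when the resonance is sufficiently slow. Examples show that neither its restriction on the poles nor the use of all duty cycles can be dropped.

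## I. Introduction

Fang [1] expressed the onset of subharmonic oscillation in a buck converter as $\mathcal L(D)=1$. Here $D$ is the duty cycle, and the L-plot $\mathcal L$ is a linear transform of the loop gain, called the F-transform. By linearity, a short table of partial fractions covers many control schemes [1], [2].

This condition is *local*. It detects a sampled-data pole at $-1$. A converter may have coexisting attractors [3], so a design that passes the test may still oscillate after start-up or a large transient. The analogous passage from local to global stability for Lur'e systems, the Kalman conjecture, fails in discrete time already at order two [8].

Global stability of pulse-width modulated systems has been studied by averaging and absolute stability theory [4], by matrix inequalities [5], [6], and, for constant on-time and off-time control, by small-gain arguments [7]. These methods give sufficient conditions. The closest one [5] treats the same modulator as here. It assumes a Hurwitz linear part, and its author notes that it is conservative unless the switching frequency is high.

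Four questions are considered:

1) Can large-signal stability be established *term by term* from the partial fractions of the loop gain?

2) Is the L-plot an *exact* global test for loops of high order, including loops with poles comparable to the switching frequency?

3) For an integrator with one filter pole, the gain bound $K<1/\pi$ in [1] prevents local period doubling for every duty cycle and pole. Does it exclude oscillations of *every* period and amplitude?

4) Does the customary design rule, a crossover at one tenth of the switching frequency with a $45^\circ$ phase margin, guarantee global stability of the switched system?

Each answer is yes under the hypotheses stated in Section III. The main tool is one nonlinear multiplier that serves all partial fractions at once. It plays the role of the Popov and Jury–Lee multipliers [9], and the resulting inequalities are added as in dissipativity theory [10]. Separating out the clock-dependent part of the ripple is familiar from class-D amplifiers [11].

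Section II reviews the model, and Section III states the results. Sections IV and V present and derive the large-signal table. Section VI proves the theorems. Section VII treats the LC resonance, Section VIII gives counterexamples, and Section IX concludes.

## II. Brief Review of the Switching Model and the L-Plot

Time is measured in switching periods, so $\omega_s=2\pi$. A nonzero loop gain is of **RC type** if

$$T(s)=\frac b{s^2}+\sum_i\frac{\kappa_i}{s(1+s/\lambda_i)},\qquad b\ge0,\quad \kappa_i>0,\quad 0<\lambda_i\le\infty, \tag{1}$$

with finitely many terms. This class contains the cases $\mathcal C_2,\mathcal C_5,\mathcal C_6,\mathcal C_7$ of [1]. They are the high-frequency models used there for current mode, $V^2$, average current mode and voltage mode control. The class also contains $\mathcal C_8$ with $\omega_p<\omega_z$ and $\mathcal C_9$ with $\omega_z<\omega_p$.

Let $u\in\{0,1\}$ be the switch state, and let $-z$ be the compensator output, normalized to a ramp from 0 to 1. The reference fixes $D\in(0,1)$. In continuous conduction, with a linear compensator,

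$$\dot z=bw_0+\sum_i\kappa_iw_i,\qquad \dot w_0=u-D,\qquad \dot w_i=\lambda_i(u-D-w_i). \tag{2}$$

If $\lambda_i=\infty$, then $w_i=u-D$. If $b=0$, then $w_0$ is omitted.

The modulator is latched. In cycle $n$, $u=1$ exactly on $[n,n+d_n)$, where $d_n$ is the least $d\in[0,1]$ with $z(n+d)+d\ge0$. If there is no such $d$, then $d_n=1$. Skipped pulses and saturation are therefore included.

For $d_n\equiv D$, (2) has a unique 1-periodic solution with $z(D)=-D$. The converter is **globally stable** at $D$ if this solution obeys the switching rule, is Lyapunov stable, and attracts every solution. Global stability excludes subharmonics of all orders, quasiperiodicity and chaos.

For a pole $\lambda$, define

$$\theta=\tanh\frac\lambda2,\qquad G_\lambda(t)=\frac{1-e^{-\lambda t}}{1-e^{-\lambda}}-t,\qquad G_\infty(t)=1-t .$$

On $(0,1)$, $G_\lambda$ is positive, concave in $t$ and increasing in $\lambda$. The entries $\mathcal C_2,\mathcal C_5,\mathcal C_6$ of [1, Table I] give

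$$\mathcal L(D)=\mathcal L(1)-\frac b2D(1-D)-\sum_i\kappa_iG_{\lambda_i}(D),\qquad \mathcal L(1)=\frac b4+\frac12\sum_i\kappa_i\tanh\frac{\lambda_i}2 . \tag{3}$$

## III. Global Conditions in Terms of Loop Gain

A pole is called *fast* if $\lambda_i\ge\pi$, that is, if it lies at or above $\omega_s/2$. Let $\kappa$ be the sum of the $\kappa_i$ over the fast poles.

**Theorem 1 (exact condition).** *Let $T(s)$ be of RC type, with*

$$b+\sum_{\lambda_i<\pi}\kappa_i\lambda_i\le\frac\kappa{15}. \tag{4}$$

*The following are equivalent:*

(i) *$\mathcal L(D)<1$ for all $D\in(0,1)$;*

(ii) *$b/2+\sum_i\kappa_i\tanh(\lambda_i/2)\le2$;*

(iii) *no $D\in(0,1)$ admits a solution of least period two;*

(iv) *the converter is globally stable at every $D\in(0,1)$.*

**Theorem 2 (sharp gain limit).** *Let $T(s)$ be of RC type with $b=0$, and let $K=\lim_{s\to0}sT(s)/\omega_s$. If $K\le1/\pi$, the converter is globally stable at every $D\in(0,1)$. The constant $1/\pi$ cannot be increased.*

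**Theorem 3 (crossover rule).** *Let $T(s)$ be of RC type, with crossover frequency at most $\omega_s/10$ and phase margin at least $45^\circ$. Then the converter is globally stable at every $D\in(0,1)$.*

*Remarks:*

(a) None of the constants depends on the order. Theorems 2 and 3 need no separation between the poles.

(b) Condition (4) does not depend on the overall gain. It holds for $\mathcal C_5$ if $\omega_p\ge\omega_s/2$. It holds for the type-II model $\mathcal C_9$ if, in addition, $\omega_z\le\omega_s/100$, since then $\kappa/b=1/\omega_z-1/\omega_p>15$.

## IV. A Large-Signal Table of Partial Fractions

Let $t_n=n+d_n$ and $\delta_n=d_n-D$. For one step, write $d=d_n$, $d'=d_{n+1}$ and $[f]=f_{n+1}-f_n$. Set

$$\Delta=d'-d,\qquad v=|\Delta|,\qquad \tau=1+\Delta,\qquad \sigma=\frac{\delta_n+\delta_{n+1}}2 .$$

If $d_n=1$, then $z(n+1)\le-1$, so $d_{n+1}>0$. Hence $0<\tau\le2$. The multiplier and the dissipation are

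$$Y=\sigma+\frac\Delta\tau,\qquad Q=\tau\sigma^2+\frac{v^3}{4\tau}.$$

For a single term with signal $w$ in (2), each row of Table I asserts

$$Y\int_{t_n}^{t_{n+1}}w\,dt+\mu\frac{v^2}\tau\ \ge\ [V]+W . \tag{5}$$

The inequality holds for *all* $d,d'\in[0,1]$ with $\tau>0$ and all $w(t_n)$, whether or not the switching rule is obeyed. The storage $V$ is a continuous function of $(d_n,w(t_n))$. It is bounded below and vanishes on the 1-periodic solution. The number $\mu$ is the share of the ramp slope that the term uses.

**Table I. Large-signal inequalities for $1/(s(1+s/\lambda))$.**

| Row | Pole | $\mu$ | $W$ |
|---|---|---|---|
| 1 | $\pi\le\lambda\le\infty$ | $\theta/2$ | $Q/7+\Lambda_\pi/1000$ |
| 2 | $0<\lambda\le\pi$ | $\theta/2$ | $-2\lambda Q$ |
| 3 | $0<\lambda\le\infty$ | $1/2$ | $c_\lambda Q$, with $c_\lambda>0$ |
| 4 | $0<\lambda\le\pi$ | $0.95\lambda$ | $-\frac43\lambda\tau\sigma^2$ |
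| 5 | $0<\lambda\le\infty$ | $\frac34+\frac1\lambda+\frac2{\lambda^2}$ | $\tau\sigma^2$ |

The quantity $\Lambda_\pi\ge0$ is defined in Section V and is needed only in Section VII. For the term $1/s^2$, Row 2 holds with $(\mu,W)=(1/4,-2Q)$, and Row 4 with $(\mu,W)=(0.95,-\frac43\tau\sigma^2)$. Convex combinations of rows are valid. In Rows 1 and 2, $\mu$ is exactly the F-transform at $D=1$.

**Lemma 1 (superposition).** *Choose an inequality (5) for each term of (1), and add them with the coefficients in (1). If the total $\mu$ is at most 1 and the total $W$ is at least $cQ$ for some $c>0$, the converter is globally stable.*

*Proof.* Let $e_n=z(t_n)+d_n$. It can be positive only if $d_n=0$, and negative only if $d_n=1$. Both

$$Y-\delta_n=\Delta\Big(\frac1\tau+\frac12\Big)\quad\text{and}\quad Y-\delta_{n+1}=\Delta\Big(\frac1\tau-\frac12\Big)$$

are nonnegative multiples of $\Delta$. Hence $e_nY\ge e_n\delta_n$ and $e_{n+1}Y\le e_{n+1}\delta_{n+1}$. With $\Phi_n=-e_n\delta_n\ge0$, this gives $Y[e]\le-[\Phi]$.

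On the other hand, $[e]=\Delta+\int\dot z\,dt$ and $Y\Delta=[\delta^2/2]+v^2/\tau$. Let $V$ now denote the total storage plus $\delta^2/2$. Then $Y[e]\ge[V]+cQ$, so

$$[V+\Phi]\le-cQ .$$

Thus $\sum Q<\infty$, which implies $\delta_n\to0$. In particular, $e_n=0$ for large $n$.

The stable filter states therefore approach their periodic values. If $b>0$, the equation $[e]=0$ forces $w_0$ to do the same. Finally, $z(t_n)=-d_n\to-D$. This proves attraction.

For stability, start at $t=0$ near the periodic state. Continue (2) backward with $u=0$ to $t_{-1}=D-1$, and put $d_{-1}=D$. Then $e_{-1}$ and $V_{-1}$ are small. The multiplier $Y_{-1}$ is bounded because $\tau\ge1-D$, and $Y_{-1}(e_0-e_{-1})\le-\Phi_0+|Y_{-1}e_{-1}|$. Since $V_n\to0$, summation gives

$$c\sum_{n\ge-1}Q\le V_{-1}+|Y_{-1}e_{-1}| .$$

Hence all $\delta_n$ are small and $e_n=0$ for $n\ge0$. The state stays close to the periodic one by the preceding argument. With zero initial deviation, the same bound shows that the periodic solution obeys the switching rule. $\square$

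*Remark:* An exponentially decaying term in $\dot z$, such as the free response of a cancelled stable mode, does not affect the conclusion. Its contribution to $Y[e]$ is summable because $|Y|\tau\le3$.

## V. Derivation of the Table

### A. An exact balance

Fix $0<\lambda<\infty$, write $G=G_\lambda$, and define

$$y=\frac\lambda2,\quad \beta=\frac\lambda{\sinh\lambda},\quad \chi=\frac{\tanh y\tau}y,\quad \chi_1=\frac\theta y,\quad q=\frac\chi{\chi_1},$$

$$S=\frac{1+\beta\Delta-q}\lambda,\qquad N=\Big(\chi_1-\frac\chi\tau\Big)\Delta .$$

Use the state $\eta_n=w(t_n)-G(d_n)-(1-\beta)\delta_n$, and put

$$\bar\eta=\frac{\eta_n+\eta_{n+1}}2,\qquad P=\beta\sigma-\bar\eta,\qquad X=\chi P+S .$$

Integration of (2) gives $w(t_{n+1})+D=e^{-\lambda\tau}(w(t_n)+D)+1-e^{-\lambda d'}$. Thus in one step $\eta-\beta\delta$ is multiplied by $e^{-\lambda\tau}$ and increased by $(e^{-\lambda\tau}-e^{-\lambda})/(1-e^{-\lambda})$. Substituting $e^{-\lambda\tau}=(1-y\chi)/(1+y\chi)$ gives the first identity in

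$$[\eta]=\lambda X,\qquad I:=\int_{t_n}^{t_{n+1}}w\,dt+\frac\theta2\Delta=\tau\sigma-X+\int_d^{d'}G\,dt . \tag{6}$$

The second follows from $\int w\,dt=d'-D\tau-[w]/\lambda$, together with

$$G+\frac{G'}\lambda=\frac1{1-e^{-\lambda}}-\frac1\lambda-t,\qquad \frac\theta2+\frac\beta\lambda=\frac12+\frac1{e^\lambda-1}. \tag{7}$$

Multiples of $\sigma\Delta=[\delta^2/2]$ can be moved into $[V]$. Up to such a term, $YI$ is the left side of (5) with $\mu=\theta/2$.

Let $\Lambda=\Lambda_\lambda=\int_d^{d'}(Y+D-t)G(t)\,dt$. For constants $k>0$ and $h$, put

$$H=1+k\beta+h\lambda,\qquad M=(h-\chi/\tau)\Delta,$$

$$V=\int_D^{D+\delta}(t-D)G\,dt+\frac{1-h\beta}2\delta^2+h\delta\eta+\frac k{2\lambda}\eta^2 .$$

Since $[\eta^2/2\lambda]=X\bar\eta$ and $[\delta\eta]=\lambda\sigma X+\Delta\bar\eta$, (6) yields

$$YI=[V]+\Lambda+\tau\sigma^2+k\chi P^2+(kS+M-H\chi\sigma)P-H\sigma S-\frac{\Delta S}\tau .$$

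Minimization over $P$ eliminates the state:

$$YI\ge[V]+\Lambda+\Big(\tau-\frac{H^2\chi}{4k}\Big)\sigma^2+\frac H2\Big(\frac Mk-S\Big)\sigma-\frac{(kS+M)^2}{4k\chi}-\frac{\Delta S}\tau . \tag{8}$$

The rows of Table I come from different choices of $(k,h)$.

### B. Elementary bounds

The weight $Y+D-t$ in $\Lambda$ has the sign of $\Delta$. The interval between $d$ and $d'$ is $\{(1-v)t_*+vt:0\le t\le1\}$ for some $t_*\in[0,1]$. Concavity gives $G((1-v)t_*+vt)\ge vG(t)$. Therefore

$$\Lambda\ge\frac{Av^3}\tau+\Big(\frac1{12}-\frac A\lambda\Big)\Delta^3,\qquad A=\int_0^1G\,dt=\frac1{2\theta}-\frac1\lambda, \tag{9}$$

where $\frac1{12}-\frac A\lambda=\int_0^1(\frac12-t)G\,dt$ lies in $[0,\lambda^2/720]$. In particular,

$$\Lambda\ge\frac{\lambda v^3}{16\tau}\quad(\lambda\le\pi),\qquad \Lambda\ge\frac{\Lambda_\pi}{1000}+\frac{0.2266v^3}\tau+0.0111\Delta^3\quad(\lambda\ge\pi). \tag{10}$$

The second bound uses $\Lambda\ge\Lambda_\pi$ and $A=0.226856\ldots$ at $\lambda=\pi$.

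The function $\chi(\tau)$ is increasing and concave, with $\chi\le\min(\tau,2/\lambda)$. So $q$ lies between 1 and $\tau$, and

$$0\le N=\chi\Delta(1/q-1/\tau)\le\chi v^2/\tau .$$

As a function of $\tau$, $S$ satisfies

$$S(1)=S'(1)=0,\qquad S''(t)=\frac y\theta\tanh(yt)\operatorname{sech}^2(yt)\ge0. \tag{11}$$

For $\Delta>0$, put $x=yv$ and $\Pi=1+\theta x+x^2/3$. The addition formula for $\tanh$ gives $q-1=\beta v/(x\coth x+\theta x)\ge\beta v/\Pi$. Hence

$$S\le\frac{\beta v^2(\theta+x/3)}{2\Pi}\le\frac{\beta\lambda v^2}3\qquad(\Delta>0). \tag{12}$$

For the rest of this subsection, let $\lambda\le\pi$. Define

$$B=\frac{\beta\chi}\tau\le\beta,\qquad B_1=\beta\chi_1=1-\theta^2,\qquad m=\frac{B_1}B,\qquad Z=\frac S{v\sqrt{B(1-B)}} .$$

From $\beta=(1-\theta^2)\operatorname{artanh}(\theta)/\theta$, one has $1-\theta^2\le\beta\le1-2\theta^2/3$. Also $\beta\theta=y\operatorname{sech}^2y\le1/2$.

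The function $m=\theta\tau\coth y\tau$ is convex in $\tau$. It is concave in $\tau^2$, by the partial fraction expansion of $\coth$. Since $m(1)=1$, $m'(1)=1-\beta$ and $m(2)=1+\theta^2$,

$$1+\frac{\theta^2(\tau^2-1)}3\le m\le1+\theta^2v\quad(\Delta>0),\qquad 1-(1-\beta)v\le m\le1\quad(\Delta<0). \tag{13}$$

Consequently $\beta N=B|m-1|v\le\theta^2Bv^2$.

For $\Delta>0$, (13) gives $m\le\Pi$ and $m-B_1\ge\theta^2(1+v/3)^2$. With (12),

$$Z\le\frac v2\cdot\frac y{\sinh y}\cdot\frac{1+vy/(3\theta)}{1+v/3}\le\frac v2 . \tag{14}$$

The last step uses $y/\theta\le1+y^2/3$ and $(\sinh y)/y\ge1+y^2/6$.

For $\Delta<0$, (11) and convexity give

$$S\le\lambda v^2/4,\qquad S\le vS(0)=(1-\beta)v/\lambda . \tag{15}$$

Since $B_1\le B\le\beta$, one has $Z^2\le S/(v\lambda B_1)$. By (11), this is at most $v\max_{0\le t\le\theta}t(1-t^2)/(4\theta B_1)$. Thus

$$Z^2\le v/4\quad(\theta\le\tfrac12),\qquad Z^2\le\lambda v/4\quad(\theta\ge\tfrac12). \tag{16}$$

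For the second bound, $t(1-t^2)<0.385$, while $\lambda\theta B_1$ is log-concave in $y$ and exceeds $0.41$ at both $\theta=1/2$ and $\lambda=\pi$.

Below, the case $\Delta=0$ follows by continuity.

### C. Fast poles: Row 1

If $\lambda=\infty$, (6) holds for $I$ with $X=0$. Then $YI=[V]+\tau\sigma^2+\Lambda$, and (9) with $A=1/2$ gives $\Lambda\ge v^3/(3\tau)$. Rows 1, 3 and 5 follow.

For $\pi\le\lambda<\infty$, take $k=7$ and $h=\chi_1$. Then $M=N$, $\theta>0.917$ and $\beta<0.2721$. The quantity $H=1+2\theta+7\beta$ decreases with $\lambda$, so $H<4.74$. Add $\delta^3/9$ to $V$, using $[\delta^3/9]=\sigma^2\Delta/3+\Delta^3/36$. By (8) and (10), it suffices to show that $Q/7$ is a lower bound for

$$\Xi=\Big(\tau-0.803\chi-\frac\Delta3\Big)\sigma^2-2.37|\sigma|\max\Big(S,\frac N7\Big)-\frac{(7S+N)^2}{28\chi}-\frac{\Delta S}\tau+\frac{0.2266v^3}\tau-\Big(\frac1{36}-0.0111\Big)\Delta^3 .$$

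**Case $\Delta<0$.** Here $S/\chi\le(1/q-1)/(2\theta)$ and $N/\chi=v(1/\tau-1/q)$. Since $7<8\theta$,

$$\frac{(7S+N)^2}{28\chi}\le S\Big(\frac1q-1\Big)+S\Big(\frac1\tau-\frac1q\Big)+\frac{v^4}{28\tau}=\frac{vS}\tau+\frac{v^4}{28\tau}.$$

By (11), $tS''(t)\le\sinh^2(yt)/(\theta\cosh^3(yt))\le0.42$. Hence

$$S\le0.42(v+\tau\ln\tau)\le0.42v^2/(1+\tau).$$

The last bound also holds for $N/7$. The term containing $|\sigma|$ is therefore at most

$$\frac{|\sigma|v^2}{1+\tau}\le\frac v3\sigma^2+\frac{3v^3}{4(1+\tau)^2}\le\frac v3\sigma^2+\frac3{16}\Big(1-\frac{v^2}4\Big)\frac{v^3}\tau .$$

Collecting terms,

$$\Xi\ge0.197\tau\sigma^2+(0.0557-0.0524v+0.0468v^2)\frac{v^3}\tau .$$

The polynomial exceeds $0.04>1/28$, so $\Xi\ge Q/7$.

**Case $\Delta>0$.** Since $v\le2x/3$, one has $\tau(\theta+x/3)\le\Pi$. So (12) gives $S\le\beta v^2/(2\tau)\le0.1361v^2/\tau$. Also $\chi_1\le\chi\le2/\pi$, and $\beta^2/\chi_1$ decreases with $\lambda$ from a value below $0.127$. Hence

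$$\frac{(7S+N)^2}{28\chi}\le\Big(\frac\chi{28}+\frac\beta4+\frac{7\beta^2}{16\chi}\Big)\frac{v^4}{\tau^2}\le\frac{0.147v^4}{\tau^2}.$$

The coefficient of $\sigma^2$ is at least $\tau/7+0.345+0.523v$. Since $\tau(0.345+0.523v)\ge1.7v$, the term containing $|\sigma|$ is at most

$$0.323|\sigma|v^2/\tau\le(0.345+0.523v)\sigma^2+0.0154v^3/\tau .$$

The remaining coefficient of $v^3/\tau$ is at least

$$0.2266-0.0167\tau-\frac{0.1361+0.147v}\tau-0.0154 .$$

It is smallest at $v=1$, where it exceeds $0.036>1/28$. This proves Row 1, and also Row 3 for $\lambda\ge\pi$.

### D. Slow poles: Rows 2 and 4

Let $\lambda\le\pi$. Take $g=1+2\theta$, $k=g/\beta$ and $h=\chi_1$, so that $H=2g$. Then (8) reads

$$YI\ge[V]+\Lambda+\tau(1-gB)\sigma^2+(\beta N-gS)\sigma-\frac1\tau\Big(\frac{gS^2}{4B}+\frac{\beta NS}{2B}+\frac{(\beta N)^2}{4gB}+\Delta S\Big).$$

One has $1-gB\ge-\lambda$ and $\beta N\le\lambda v^2/2$. The two middle terms in the last parentheses are at most $\theta^2vS/2$ and $\lambda v^3/48$.

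For $\Delta>0$, the bound $g\beta\le(1+2\theta)(1-2\theta^2/3)\le1.68$ and (12) give $gS\le0.56\lambda v^2$. Also $vS(1+\theta^2/2)\le\lambda v^3/3$. By (13), $1-B\le2\theta^2/(1+\theta^2)\le\lambda/2$, so (14) gives $gS^2/(4B)\le3\lambda v^3/32$.

For $\Delta<0$, (15) gives $gS\le0.75\lambda v^2$ and $S/B\le v\sinh^2(y)/\lambda\le2v$. The last parentheses are then at most $vS+\lambda v^3/48\le13\lambda v^3/48$.

With (10), these estimates give

$$YI\ge[V]-\lambda\big(\tau\sigma^2+a_1|\sigma|v^2+a_2v^3/\tau\big),$$

where $(a_1,a_2)=(0.56,0.39)$ for $\Delta>0$ and $(0.75,0.271)$ for $\Delta<0$. Now use

$$a_1|\sigma|v^2\le\epsilon\tau\sigma^2+\frac{a_1^2v^3}{4\epsilon\tau}.$$

The choice $\epsilon=1$ proves Row 2. The choice $\epsilon=1/3$, with $v^3\le v^2$ and $\theta/2\le\lambda/4$, proves Row 4.

For $1/s^2$, divide by $\lambda$ and let $\lambda\to0$ with $w(t_n)/\lambda$ fixed. Then $w/\lambda\to w_0$ and $\eta/\lambda\to\hat\eta=w_0(t_n)-d_n(1-d_n)/2$. The storage $V/\lambda$ tends to $\hat\eta^2/2+\delta\hat\eta$ plus a polynomial in $\delta$, so it has the required properties.

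### E. Half a unit of ramp: Row 3

Let $\lambda\le\pi$. Take $k=1/\beta$ and $h=0$, and write $r=S/\Delta$. After changing $V$ by a multiple of $\delta^2$, (8) gives, for any constant $\varepsilon$,

$$YI\ge[V]+\Lambda+\tau(1-B)\sigma^2-(B+r-1+\varepsilon)\sigma\Delta-\frac{v^2}{4\tau}\frac{(B+r)^2}B .$$

Completing the square in $\sigma$ leaves $\Lambda-fv^2/(4\tau)$, where

$$f=(1-\varepsilon)^2+\frac{(r+\varepsilon B)^2}{B(1-B)} .$$

Row 3 allows the additional term $(1-\theta)v^2/(2\tau)$. It therefore suffices to prove

$$f<2(1-\theta)+4\tau\Lambda/v^2 \tag{17}$$

with a gap independent of $d,d'$. Indeed, $1-B\ge1-\beta>0$ and $r$ is bounded, so a positive multiple of $\tau\sigma^2+v^2/\tau$ then remains.

If $\theta<1/2$, take $\varepsilon=0$. Then $f=1+Z^2\le1+v/4$ by (14) and (16). By (10), the gap in (17) is at least $(1-2\theta)(1-v/4)$.

If $\theta\ge1/2$, take $\varepsilon=\theta(\theta-\nu)$, with $\nu>0$ slightly smaller than $1-\theta$. Then $0<\varepsilon\le\theta^2$, and

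$$f_0:=(1-\varepsilon)^2+\varepsilon^2B_1/\theta^2=B_1+\nu^2<2(1-\theta).$$

It remains to show that $f-f_0\le4\tau\Lambda/v^2$.

For $\Delta<0$, $r\le0$, so $(r+\varepsilon B)^2\le\max(r^2,\varepsilon^2B^2)$. By (13) and (16),

$$f-f_0\le\max\Big(Z^2,\ \frac{\varepsilon^2(B-B_1)}{\theta^2(1-B)}\Big)\le\max\Big(\frac{\lambda v}4,\ \theta^2\beta v\Big)=\frac{\lambda v}4 .$$

This is sufficient by (10).

For $\Delta>0$, $B\le B_1$ and (14) give $f-f_0\le v\big((\theta-\nu)\sqrt{B_1}+\frac14\big)$. By (9) and the choice of $\nu$, it suffices that

$$(2\theta-1)\sqrt{1-\theta^2}+\tfrac14<4A . \tag{18}$$

With $a=\theta+\sqrt{1-\theta^2}\in[1,\sqrt2]$, the left side equals $\theta+a^2-a-\frac34<\theta-0.164$. For the right side, put $t=\tanh(y/2)$. The inequality $y\ge3\sinh y/(2+\cosh y)$ gives $4A\ge4t/3$. The function $\theta-4t/3=2t/(1+t^2)-4t/3$ is concave on $[0,1]$, and its tangent at $t=3/8$ bounds it by $0.163$. This proves (18).

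### F. Full dissipation: Row 5

Take $k=1$ and $h=-(1+\beta)/\lambda$, so that $H=0$. Put $\xi=\chi/\tau$ and $a=(q-1)/\Delta\in[0,1]$. Then (8) gives

$$YI\ge[V]+\tau\sigma^2-\frac{v^2}\tau\Big(\frac\xi4+\frac\beta\lambda+\frac{1-a}{2\lambda}+\frac{(1+a)^2}{4\lambda^2\xi}\Big).$$

Since $1\le1/\xi\le1+\lambda$, the expression in parentheses is at most $\frac14+\frac\beta\lambda+\frac1\lambda+\frac1{\lambda^2}$. Add $\theta/2$, and use (7) and $e^\lambda-1\ge\lambda^2$. This proves Row 5 and completes Table I.

## VI. Proofs of the Global Conditions

### A. Theorem 1

Statement (ii) says that $\mathcal L(1)\le1$. By (3), $\mathcal L(D)<\mathcal L(1)$ on $(0,1)$, so (i) and (ii) are equivalent by continuity.

Assume (ii). Apply Row 1 to the fast terms and Row 2 to the others. The total $\mu$ is $\mathcal L(1)\le1$. By (4), the total $W$ is at least

$$\kappa\Big(\frac17-\frac2{15}\Big)Q+\frac{\kappa\Lambda_\pi}{1000}=\frac{\kappa Q}{105}+\frac{\kappa\Lambda_\pi}{1000}. \tag{19}$$

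Lemma 1 gives (iv), and (iv) implies (iii).

Finally, suppose $\mathcal L(1)>1$. Drive (2) with duty cycles alternating between $1-\epsilon$ and $1$, with $D=1-\epsilon/2$. Take the 2-periodic responses $w_i$ and $w_0$ of zero mean, so that $z$ is 2-periodic too.

In both steps $\sigma=0$, and $\bar\eta$ is the same. For finite $\lambda$, (6) gives $I=\chi\bar\eta+O(\epsilon^2)$. The two values of $I$ sum to zero, so each is $O(\epsilon^2)$. The same argument applies to $1/s^2$ with $\hat\eta$ in place of $\eta$, and for $\lambda=\infty$ the conclusion is immediate.

Choose the additive constant in $z$ so that $e=0$ at the end of the short pulse. At the end of the full pulse,

$$e=\epsilon\big(1-\mathcal L(1)\big)+O(\epsilon^2)<0$$

for small $\epsilon$. During each pulse $\dot z=O(\epsilon)$, so $z(n+d)+d$ increases strictly with $d$. The switching rule therefore holds, and (iii) fails. This part does not use (4). $\square$

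### B. Theorem 2

The hypothesis is $\sum\kappa_i\le2$. Apply Row 3 to every term and use Lemma 1.

If $K>1/\pi$, a single term with large $\lambda$ has $\mathcal L(1)=\pi K\tanh(\lambda/2)>1$. The preceding construction then gives a subharmonic oscillation. $\square$

### C. Theorem 3

Let $\omega\le\pi/5$ be the crossover frequency, and let $\alpha=\lambda^2/(\lambda^2+\omega^2)$ for each pole. Then $T(j\omega)=-T_{\rm r}-jT_{\rm i}$, where

$$T_{\rm r}=\frac b{\omega^2}+\sum_i\frac{\kappa_i\alpha_i}{\lambda_i},\qquad T_{\rm i}=\sum_i\frac{\kappa_i\alpha_i}\omega .$$

The hypotheses give $T_{\rm i}\ge T_{\rm r}$ and $T_{\rm i}+T_{\rm r}\le\sqrt2$. It will be shown that each pole admits (5) with

$$\mu\le\frac\alpha{\sqrt2}\Big(\frac1\omega+\frac1\lambda\Big),\qquad W\ge\frac{4\omega^2}3\alpha\Big(\frac1\omega-\frac1\lambda\Big)\tau\sigma^2+cQ,\quad c>0. \tag{20}$$

If $\lambda<\omega$, give Row 4 the weight $(1-\alpha)(1-\lambda/\omega)$ and Row 3 the remaining weight. This gives the required $W$, and

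$$\mu\le\frac\alpha2+\frac\alpha\lambda\Big(\frac\omega2+0.95\omega^2\Big)\le0.32\frac\alpha\omega+0.69\frac\alpha\lambda .$$

If $\lambda\ge\omega$, put $x=\omega/\lambda\in[0,1]$. Give Row 5 the weight $\frac43\omega\alpha(1-x)<1$ and Row 3 the remaining weight. Again $W$ is as required, and

$$\frac{\omega\mu}\alpha=\frac\omega2(1+x^2)+\frac43(1-x)\Big(\frac{\omega^2}4+\omega x+2x^2\Big)\le0.446+0.707x+2.144x^2-\frac83x^3 .$$

The last two terms together are at most $0.21$, which proves (20).

For $1/s^2$, use Row 4, where $0.95<1/(\sqrt2\,\omega^2)$. The total $\mu$ is then at most $(T_{\rm i}+T_{\rm r})/\sqrt2\le1$. The total $W$ is at least $\frac43\omega^2(T_{\rm i}-T_{\rm r})\tau\sigma^2+cQ$. Here $c>0$, because $T_{\rm i}>0$ requires at least one term other than $b/s^2$. Lemma 1 applies. $\square$

## VII. Voltage Mode Control with the LC Resonance

An actual power stage generally has complex poles. Formula (3) extends to conjugate pairs by analytic continuation. The next result shows that it remains an exact global condition when these poles are slow and nearly passive.

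**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $T_0(s)$ be of RC type and satisfy (4). Let $F(s)=\sum_lg_l/(1+s/\gamma_l)$ be real rational, with $\operatorname{Re}\gamma_l>0$ and $|\gamma_l|\le1$. Suppose*

$$\inf_\omega\operatorname{Re}F(j\omega)\ge-c_0\kappa,\qquad \sum_l\frac{|g_l||\gamma_l|^2}{\operatorname{Re}\gamma_l}\le c_0\kappa . \tag{21}$$

*For $T(s)=T_0(s)+F(s)/s$, statements (i), (iii) and (iv) of Theorem 1 are each equivalent to $\mathcal L(1)\le1$.*

*Proof.* The identities (6) hold for complex $\lambda=\gamma_l$. Regard $\sigma$ as a step function on the intervals $[t_n,t_{n+1})$. Let $\dot\zeta=\lambda(\sigma-\zeta)$, with zero initial value. Then $[\zeta]=\lambda\chi(\sigma-\bar\zeta)$, where the bar again denotes the mean of the endpoint values. Using

$$\Delta X/\tau=\Delta S/\tau+\chi_1\Delta P-NP,\qquad \Delta P=[\beta\delta^2/2-\delta\eta]+\lambda\sigma X,$$

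one obtains

$$YI=[V]+\Lambda+\int_{t_n}^{t_{n+1}}\sigma\zeta\,dt+E,$$

$$E=\sigma\chi\big((1-\beta)\sigma+\bar\eta-\bar\zeta\big)-\sigma S-\Delta S/\tau+NP-2\theta\sigma X .$$

Here $V$ is the storage of Section V with $k=0$ and $h=\chi_1$. It is bounded along each solution.

For $|\lambda|\le1$, Taylor expansion gives, with absolute constants,

$$\chi=O(1),\quad\theta=O(|\lambda|),\quad1-\beta=O(|\lambda|^2),\quad S=O(|\lambda|v^2),\quad N=O(|\lambda|^2v^2),$$

and $G(t)=O(|\lambda|\,t(1-t))$.

Take sums and $\ell^2$ norms over any finite initial range of steps, and let $U^2=\sum Q$. Since $|\sigma|\le1$, one has $\sigma^2=O(Q)$. So $\|\sigma\|$ and $\|v^2\|$ are $O(U)$.

Both $\zeta$ and $\eta-\zeta$ obey recurrences with the factor $e^{-\lambda\tau}$. Their forcing terms are $O(|\lambda\sigma|)$ and $O(|\lambda|^2(|\sigma|+v^2))$, respectively. Put $\vartheta=|\lambda|/\operatorname{Re}\lambda$. Since $t_n-t_{n'}\ge n-n'-1$, Young's inequality gives

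$$\|\zeta\|=O(\vartheta U),\qquad\|\eta-\zeta\|=O(\vartheta|\lambda|U)+O_\lambda(|\eta_{\rm in}|),$$

where $\eta_{\rm in}$ is the initial value. Thus $\|P\|$ and $\|X\|$ are $O(\vartheta U)+O_\lambda(|\eta_{\rm in}|)$. By the Cauchy–Schwarz inequality,

$$\sum|E|=O(\vartheta|\lambda|U^2)+O_\lambda(|\eta_{\rm in}|^2).$$

Now multiply by $g_l$ and sum over $l$. By (21):

- The terms $E$ cost $O(c_0\kappa)U^2$, plus a quantity quadratic in the initial deviation.
- By Parseval's identity, the integrals total at least $-c_0\kappa\sum\tau\sigma^2\ge-c_0\kappa U^2$.
- One has $|\sum_lg_lG_{\gamma_l}|\le O(c_0\kappa)G_\pi$, so the terms $\Lambda$ cost $O(c_0\kappa)\Lambda_\pi$ per step.

For small $c_0$, (19) absorbs these costs apart from the initial term, and leaves a positive multiple of $U^2$. The proof of Lemma 1 uses only this summed inequality. Hence $\mathcal L(1)\le1$ implies global stability.

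The third estimate also preserves $\mathcal L(D)<\mathcal L(1)$. The period-two construction is unchanged. $\square$

**Example 1.** (*A type-III design without the high-frequency approximation.*) Take the power stage [1, Eq. 1] and the compensator [1, Eq. 27], with both zeros at $1/\sqrt{LC}$ and $\omega_p\ge\omega_s/2$. Then

$$T(s)=\frac{v_sK_c}{V_m}\frac{\Psi(\sqrt{LC}\,s)}{s(1+s/\omega_p)},\qquad \Psi(s)=\frac{(1+s)^2}{s^2/\rho+2\zeta_0s+1},$$

where $\rho=R/(R+R_c)$ and $2\zeta_0=(L/R+R_cC)/\sqrt{LC}$. Suppose $\zeta_0\le4/5$, so that $\Psi$ has two simple complex poles.

The real part of $\Psi(j\omega)-\rho$ has the sign of

$$(1-\rho)(1-\omega^2/\rho)+4\zeta_0(1-\rho\zeta_0)\omega^2 .$$

This is nonnegative, since $4\zeta_0(1-\rho\zeta_0)\ge\zeta_0^2\ge R_c/R=(1-\rho)/\rho$.

Let $\Omega=1/\sqrt{LC}$, in the time unit of Section II, and $g=v_sK_c/V_m$. Partial fraction expansion gives one fast term with $\kappa=g(\rho+O(\Omega))$. The remaining part satisfies

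$$F(j\omega)=g\big(\Psi(j\omega/\Omega)-\rho\big)+O(g\Omega)$$

uniformly in $\omega$, and the sum in (21) is $O(g\Omega)$. So (21) holds when $\Omega$ is below a threshold depending only on $\rho$ and $\zeta_0$. The cancelled mode at $1/R_cC$ is covered by the remark after Lemma 1. For this converter, $\mathcal L(1)\le1$ is necessary and sufficient for global stability at all duty cycles. $\square$

## VIII. Oscillations Missed by the L-Plot: Case $\mathcal C_5$

Let $T(s)=\kappa_1/(s(1+s/\lambda))$. Consider one pulse of width $d$ every $J$ cycles, with $D=d/J$ and $z(d)=-d$. For the periodic response and $1\le n\le J$,

$$z(n)=-d+\kappa_1\left(\frac{(1-e^{-\lambda d})(1-e^{-\lambda(n-d)})}{\lambda(1-e^{-\lambda J})}-D(n-d)\right). \tag{22}$$

The function $z$ is convex during the pulse. So this response obeys the switching rule if $z(n)\ge0$ for $1\le n<J$ and $z(J)<0$.

**Example 2.** (*Period three although $\mathcal L(D)<1$ for every $D$.*) Let $J=3$ and $a=e^{-\lambda}$. As $d\to0$, the ratios $z(n)/d$ for $n=1,2,3$ tend to

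$$\frac{\kappa_1(1-a)(2+a)}{3(1+a+a^2)}-1,\qquad\frac{\kappa_1(1-a)(1+2a)}{3(1+a+a^2)}-1,\qquad-1 .$$

At the critical gain $\kappa_1=2(1+a)/(1-a)$, the first two are positive if $a^2+3a>1$. This holds for $\lambda\le0.19\,\omega_s$. A slightly smaller gain then has $\mathcal L(1)<1$ and a period-three oscillation at small $D$. Thus Theorem 1 needs some restriction on the poles. $\square$

**Example 3.** (*Checking one duty cycle is not enough.*) Let $\lambda=2\pi$, $\kappa_1=3\pi$ and $D=1/8$. Condition (4) holds, and $\mathcal L(1/8)\approx0.74$. With $J=2$ and $d=1/4$, (22) gives $z(1)\approx0.044$ and $z(2)\approx-1.12$. A period-two oscillation therefore exists at this duty cycle. $\square$

## IX. Conclusion

The following answers hold for the latched, continuous-conduction model of Section II:

1) Large-signal inequalities add over the partial fractions of an RC-type loop gain. Table I supplies the building blocks, and Lemma 1 combines them.

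2) Under (4), the L-plot over all duty cycles is an exact global test in every order. The test reduces to $b/2+\sum\kappa_i\tanh(\lambda_i/2)\le2$, and the absence of period two at all duty cycles excludes every other sustained oscillation. Exactness persists for complex poles satisfying (21).

3) The bound $K\le1/\pi$ guarantees global stability for every RC-type loop with one integrator. It is the best bound that is independent of the poles.

4) A crossover at or below $\omega_s/10$ with at least $45^\circ$ of phase margin guarantees global stability for every RC-type loop.

The constants in (4) and in Theorem 3 are not claimed to be optimal, and $c_0$ has not been computed. For case $\mathcal C_5$, the L-plot is an exact global test when $\omega_p\ge0.5\,\omega_s$ and is not when $\omega_p\le0.19\,\omega_s$. The range between these values is not settled here.

## References

[1] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

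[2] C.-C. Fang, "Unified subharmonic oscillation conditions for peak or average current mode control," arXiv:1310.7433, 2013.

[3] S. Banerjee, "Coexisting attractors, chaotic saddles, and fractal basins in a power electronic circuit," *IEEE Trans. Circuits Syst. I*, vol. 44, no. 9, 1997.

[4] A. Kh. Gelig and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*. Boston: Birkhäuser, 1998.

[5] A. N. Churilov, "An LMI approach to stability analysis of PWM DC-DC buck converters," arXiv:math/0610664, 2006.

[6] S. Almér, U. Jönsson, C.-Y. Kao, and J. Mari, "Stability analysis of a class of PWM systems," *IEEE Trans. Autom. Control*, vol. 52, no. 6, 2007.

[7] X. Cui and A.-T. Avestruz, "Large-signal stability guarantees for cycle-by-cycle controlled DC-DC converters," arXiv:2205.10155, 2022.

[8] W. P. Heath, J. Carrasco, and M. de la Sen, "Second-order counterexamples to the discrete-time Kalman conjecture," *Automatica*, vol. 60, 2015.

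[9] E. I. Jury and B. W. Lee, "On the stability of a certain class of nonlinear sampled-data systems," *IEEE Trans. Autom. Control*, vol. 9, no. 1, 1964.

[10] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[11] T. Mouton and B. Putzeys, "Digital control of a PWM switching amplifier with global feedback," in *Proc. AES 37th Int. Conf.*, 2009.
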